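# Hidden Footpoints for Differential Privacy on Hadamard Manifolds: Euclidean Error from log log d Exponential Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exponential-Wrapped Laplace and Gaussian mechanisms privatize a point of a Hadamard manifold with one exponential map. Their utility bound contains the distance to a public footpoint, a term that does not shrink with the sample size. We remove this term by wrapping noise at a few random footpoints that are never released. The resulting mechanisms satisfy ε-DP, (ε, δ)-DP, Gaussian DP or Rényi DP exactly. Their error approaches the Euclidean error once the latter is small on the curvature scale. For a fixed budget in dimension $d$, they use at most $\log_3\log d+O(1)$ exponential maps on average. They also work on every complete manifold of bounded curvature, and tolerate an exponential map computed only to second order. Among isotropic walks with this tolerance, the number of steps is asymptotically optimal, including the leading constant. By contrast, on hyperbolic space the number of published footpoints must grow almost linearly with the data radius.

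## 1 Introduction

Covariance descriptors, diffusion tensors and hyperbolic embeddings take values in Hadamard manifolds, and often come from sensitive records. In Euclidean space, a summary with sensitivity $\Delta$ can be released under ε-differential privacy (DP) with one noise vector of mean length $d\Delta/\varepsilon$. We ask how much geometric computation is needed for the same accuracy on a manifold.

Reimherr et al. (2021) introduced the Riemannian Laplace mechanism, which has the optimal order of error for large samples. It is sampled by Markov chain Monte Carlo (MCMC), and its general calibration doubles the noise on non-homogeneous manifolds. Jiang et al. (2023) developed a Gaussian counterpart, later calibrated analytically on positively curved homogeneous manifolds (Jiang et al., 2026b). Chang et al. (2026) proved Rényi DP for heat and Langevin diffusions under Ricci bounds. Those guarantees concern the continuous diffusion, which still has to be simulated.

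The manuscript *Exponential-Wrapped Mechanisms for Differential Privacy on Hadamard Manifolds*, cited here as [EW], avoids these sampling problems; see also Jiang et al. (2026a). It fixes a public footpoint $p_0$ and releases $\mathrm{Exp}_{p_0}(\mathrm{Log}_{p_0}f(\mathcal D)+Z)$. For the Fréchet mean $\bar x$ of $n$ points in a ball of radius $r$, its Theorem 4.1 gives

$$\mathbb E\operatorname{dist}(\tilde x,\bar x)\le \frac{2rd}{n\varepsilon}+2\operatorname{dist}(p_0,\bar x),\tag{1}$$

together with a Gaussian analogue. The last term can equal $2r$ for every $n$. The choice of footpoint and the extension to positive curvature are left open there.

Our contributions are as follows.

- **Utility.** We replace (1) by $1.08\cdot 2rd/(n\varepsilon)$ once $n\varepsilon\ge Cd\kappa r$, where $-\kappa^2$ bounds the curvature near the data ball. The factor $1.08$ can be sent to $1$ as $n$ grows. On hyperbolic space the sample condition is necessary up to the constant $C$. The upper bound has a Gaussian analogue.
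- **Cost.** The mechanism takes $O(\log\log d)$ steps on average for a fixed budget, independently of $r$. It needs no Jacobians, normalizing constants or mixing estimates, and allows curvature of either sign.
- **Lower bounds.** Adaptively composing the mechanisms of [EW] needs $\Omega(\kappa r/\log(\kappa r))$ rounds at the same sample size. Isotropic walks that tolerate second-order errors in the exponential map need $(1-o(1))\log_3\log d$ steps.

Several ingredients come from earlier work. Absorbing a displacement in unreleased noisy steps is the idea behind privacy amplification by iteration (Feldman et al., 2018; Balle et al., 2019). Extra randomization is used to recover pure DP by Mangoubi & Vishnoi (2022) and Lin et al. (2025). Our Jacobi field estimates are classical (Karcher, 1977). To our knowledge, the cascade of cubically shrinking steps, its exact privacy analysis and the matching lower bound are new.

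Section 2 fixes notation, and Section 3 presents the mechanism. Section 4 treats the Fréchet mean, and Section 5 bounds the number of steps from below. Proofs are in the appendix.

## 2 Background Materials

### 2.1 Riemannian Geometry

Let $\mathcal M$ be a complete connected Riemannian manifold of dimension $d\ge2$. It is a *Hadamard manifold* if it is simply connected with non-positive sectional curvature. In that case $\mathrm{Log}_p$ is globally defined and 1-Lipschitz. We write $\omega_d$ for the volume of the Euclidean unit ball.

Consider a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$. Its horizontal and vertical derivatives are defined by

$$\frac{d}{ds}R_{\gamma(s)}(w(s))=D_hR\,\dot\gamma+D_vR\,\frac{Dw}{ds}$$

for vector fields $w$ along curves $\gamma$.

**Definition 2.1.** The map $R$ is a **κ-regular retraction** if, whenever $\kappa\|v\|\le1$, there is a linear isometry $O:T_x\mathcal M\to T_{R_x(v)}\mathcal M$ such that, at $(x,v)$,

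$$\|D_hR-O\|\le\kappa^2\|v\|^2,\qquad \|D_vR-O\|\le\kappa^2\|v\|^2 .$$

For such $v$, the definition implies $\operatorname{dist}(x,R_x(v))\le(1+\kappa^2\|v\|^2)\|v\|$.

**Lemma 2.1.** *If the sectional curvatures lie in $[-\kappa^2,\kappa^2]$, then $\mathrm{Exp}$ is κ-regular.*

*Proof.* See Appendix A.1. □

Cheaper maps also qualify. For example, $(x+v)/\|x+v\|$ is 1-regular on the unit sphere.

### 2.2 Differential Privacy

A summary $f$ has sensitivity $\Delta$ if $\operatorname{dist}(f(\mathcal D),f(\mathcal D'))\le\Delta$ for datasets differing in one record. A mechanism is ε-DP if such a change multiplies the probability of each output event by at most $e^\varepsilon$. It is μ-Gaussian DP (μ-GDP) if the two output laws are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ (Dong et al., 2022).

We treat both notions together, and write $\varepsilon$ for the budget in either case.

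| Case | Guarantee | Density $h$ on $\mathbb R^d$ | $m$ | Distribution function $F$ |
|---|---|---|---|---|
| Laplace | ε-DP | $\propto e^{-\lVert v\rVert}$ | $d$ | standard Laplace |
| Gaussian | μ-GDP, $\mu=\varepsilon$ | $\propto e^{-\lVert v\rVert^2/2}$ | $\sqrt d$ | standard normal |

Put $h_\sigma(v)=\sigma^{-d}h(v/\sigma)$. Our benchmark is

$$b=m\Delta/\varepsilon .$$

This is the mean error of the Euclidean Laplace mechanism, and the root mean square error of the Euclidean Gaussian mechanism.

Following Dong et al. (2022) and Awan & Dong (2022), let $g_t(u)=F(F^{-1}(u)+t)$ on $[0,1]$. Then $g_s\circ g_t=g_{s+t}$. For $t\ge0$, the map $g_t$ is increasing, and it is concave because $F'$ is log-concave.

**Definition 2.2.** A Markov kernel $Q$ on $\mathcal M$ is **$(\Delta,t)$-private** if $Q\chi(x)\le g_t(Q\chi(x'))$ for all measurable $\chi:\mathcal M\to[0,1]$ and all $x,x'$ with $\operatorname{dist}(x,x')\le\Delta$.

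Applying a $(\Delta,\varepsilon)$-private kernel to $f(\mathcal D)$ gives the guarantee in the table. In the Gaussian case this is the definition of GDP. In the Laplace case it follows from $g_t(u)\le e^tu$.

For $\phi:\mathbb R^d\to[0,1]$ and $\|a\|\le t\sigma$, we have

$$\int h_\sigma(v)\phi(v)\,dv\le g_t\Big(\int h_\sigma(v-a)\phi(v)\,dv\Big).\tag{2}$$

The Gaussian case is the Neyman–Pearson lemma. In the Laplace case, call the integral on the right $I(a)$. Unless $I$ is identically $0$ or $1$, both $\log I$ and $\log(1-I)$ are $1/\sigma$-Lipschitz, and hence so is $F^{-1}(I)$.

## 3 Differential Privacy with Hidden Footpoints

The best footpoint in (1) is the confidential summary itself. Using it creates a privacy problem, because neighboring datasets then use different exponential maps. However, a noisy step of length $\ell$ hides a displacement $\Delta$ up to a remainder of order $\kappa^2\ell^2\Delta$. A second, proportionally shorter step hides that remainder, and so on. The quantity $\kappa\ell$ is roughly cubed at each level, and we stop when the volume distortion $d\kappa^2\ell^2$ is negligible.

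### 3.1 Tapered Noise

This argument needs steps of bounded length.

**Definition 3.1.** Let $c$ be the value of $h_\sigma$ on the sphere of radius $\ell$. The **tapered distribution** with rate $\sigma$ and radius $\ell$ has density

$$\bar h(v)=(h_\sigma(v)-c)_+/z,\qquad z=\int(h_\sigma-c)_+ .$$

To sample it, draw $V\sim h_\sigma$ and accept with probability $(1-c/h_\sigma(V))_+$. This involves no geometric computation. The acceptance probability decreases with $\|V\|$, so the tapered vector has mean length at most $m\sigma$.

Bounded noise alone cannot give pure DP or GDP. We restore the missing tails with rare uniform jumps.

### 3.2 Hidden-Footpoint Laplace and Gaussian Mechanisms

Fix $\kappa>0$ and a tolerance $\theta\in(0,1/100]$. Put $\varepsilon_0=\varepsilon/\lceil\varepsilon\rceil$ and $\Delta_1=\Delta/\lceil\varepsilon\rceil$. For $j\ge1$, define

$$\theta_j=2^{1-j}\theta,\qquad A_j=6\log(1/\theta_j),\qquad \tau_j=\theta_j^2/d .$$

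Allocate the budgets $t_1=(1-4\theta)\varepsilon_0$ and $t_j=\theta_j\varepsilon_0$ for $j\ge2$, and set

$$\sigma_j=\Delta_j/t_j,\qquad \ell_j=A_jm\sigma_j,\qquad \Delta_{j+1}=64\kappa^2\ell_j^2\Delta_j .$$

The depth $k$ is the first index such that

$$720A_kd\kappa^2\ell_k^2\le\theta\varepsilon_0 .\tag{3}$$

**Algorithm 1** Hidden-Footpoint Mechanism

```
Input:  summary f(D), retraction R, the parameters above.
Output: Wrap(1, f(D)). No intermediate point is released.

Wrap(j, y):
1: If j > k, return y.
2: Draw tapered V in T_y M with rate σ_j and radius ℓ_j.
   Set y ← Wrap(j+1, R_y(V)).
3: While a fresh Bernoulli(τ_j) coin equals 1:
     Draw V uniformly from the ball of radius 7ℓ_j in T_y M.
     Set y ← Wrap(j+1, R_y(V)).
4: Return y.
```

**Theorem 3.1 (Hidden-Footpoint Mechanism).** *Let $R$ be a κ-regular retraction on $\mathcal M$, and let $f$ have sensitivity $\Delta$. Suppose that*

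$$\kappa b\le\frac{\theta}{100\log(1/\theta)} .\tag{4}$$

*Then the output $\tilde f(\mathcal D)$ of Algorithm 1 has the following properties.*

1. *It is ε-DP in the Laplace case, and μ-GDP with $\mu=\varepsilon$ in the Gaussian case.*
2. *For every dataset, $\mathbb E\operatorname{dist}(\tilde f(\mathcal D),f(\mathcal D))\le(1+8\theta)b$.*
3. *The expected number of evaluations of $R$ is at most $(1+2\theta^2/d)k$, where*

$$k\le3+\max\Big\{0,\ \log_3\frac{\log(9d/\varepsilon_0)}{\log(1/\theta)}\Big\}.$$

*Proof.* See Appendix A.2. □

By Lemma 2.1, the theorem applies to the exponential map of every complete manifold with bounded curvature. It needs no homogeneity, no lower bound on the injectivity radius, no bound on curvature derivatives and no bound on the range of $f$. The proof shows that $k\le3$ when $d/\varepsilon_0\le10^8$, and $k\le4$ when $d/\varepsilon_0\le10^{26}$.

**Remark 1.** The Gaussian case covers the other two notions in [EW]. By Dong et al. (2022), μ-GDP implies $(\alpha,\alpha\mu^2/2)$-Rényi DP for every $\alpha>1$. For every $\varepsilon'\ge0$, it also implies $(\varepsilon',\delta)$-DP with

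$$\delta=\Phi(-\varepsilon'/\mu+\mu/2)-e^{\varepsilon'}\Phi(-\varepsilon'/\mu-\mu/2),$$

where $\Phi$ is the standard normal distribution function.

## 4 Differentially Private Fréchet Mean and Utility Guarantee

### 4.1 Utility Guarantee

Let $\mathcal M$ be a Hadamard manifold, and let $x_1,\dots,x_n$ lie in a public closed ball $B_r(m_0)$. Their Fréchet mean $\bar x$ minimizes $\sum_i\operatorname{dist}(\cdot,x_i)^2$. It lies in the ball and has sensitivity at most $\Delta=2r/n$ (Reimherr et al., 2021).

Choose $\kappa>0$ so that the sectional curvatures on $B_{r+1/\kappa}(m_0)$ are at least $-\kappa^2$. By compactness, such a $\kappa$ exists on every Hadamard manifold.

**Theorem 4.1.** *Suppose that $n\varepsilon\ge200\,m\kappa r\,\theta^{-1}\log(1/\theta)$. With $R=\mathrm{Exp}$, Algorithm 1 has the privacy and cost stated in Theorem 3.1. Its Laplace and Gaussian outputs satisfy, respectively,*

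$$\mathbb E\operatorname{dist}(\tilde x,\bar x)\le(1+8\theta)\frac{2rd}{n\varepsilon},\qquad \mathbb E\operatorname{dist}(\tilde x,\bar x)\le(1+8\theta)\frac{2r\sqrt d}{n\mu}.$$

*Proof.* See Appendix A.3. □

For $\theta=1/100$, it suffices that $n\varepsilon\ge10^5m\kappa r$. Below this sample size, simply returning $p_0$ already satisfies (1).

### 4.2 The Cost of Publishing Footpoints

A natural alternative is to spend part of the budget on finding a better footpoint, as in the experiments of [EW], and to repeat this several times. When every round is an Exponential-Wrapped release of $\bar x$, many rounds are needed.

**Theorem 4.2.** *Let $\mathcal M$ be hyperbolic space of curvature $-\kappa^2$, with $\kappa r>5$. Consider a procedure whose expected distance from $\bar x$ is at most $r/4$ on every dataset in $B_r(m_0)$.*

1. *Suppose it post-processes $T$ releases $\mathrm{Exp}_{p_i}(\mathrm{Log}_{p_i}\bar x+\sigma_iZ_i)$. Here the $Z_i\sim h$ are independent, and $p_i$ and $\sigma_i\ge2r/(n\varepsilon)$ are chosen from the earlier releases. Then*
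$$T\ge\frac{\kappa r-5}{8\log(1+n\varepsilon/(2m))}.$$
2. *If it is any ε-DP procedure, then $n\varepsilon\ge d(\kappa r-5)/8$.*

*Proof.* See Appendix A.4. □

With one footpoint, part 1 requires a sample size exponential in $\kappa r$. No sharper analysis of the mechanisms in [EW] can therefore give Theorem 4.1. At $n\varepsilon\asymp m\kappa r$, published footpoints need $\Omega(\kappa r/\log(\kappa r))$ rounds to reach error $r/4$. Hidden footpoints reach error $O(1/\kappa)$ at a cost independent of $r$.

Part 2 is the standard packing obstruction (Hardt & Talwar, 2010). It shows that the sample condition in Theorem 4.1 has the right order for pure DP.

## 5 Optimal Number of Steps

**Definition 5.1.** An **isotropic walk** draws a finite sequence of lengths $(L_1,\dots,L_N)$ from a law that depends on neither its starting point nor the retraction. It sets $y_j=R_{y_{j-1}}(L_jU_j)$, with a fresh uniform unit vector $U_j$ at each step, and releases $y_N$.

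The lengths may be arbitrarily dependent, and $N$ may be random. Algorithm 1 is an isotropic walk, and it is private for all κ-regular retractions simultaneously.

**Theorem 5.1.** *Fix the budget $\varepsilon$ and the value $\kappa b>0$, in either the Laplace or the Gaussian case. For each $d$, consider an isotropic walk that meets the corresponding guarantee for all starting points at distance at most $\Delta$, for every κ-regular retraction on $\mathbb R^d$. Then*

$$\mathbb E N\ge(1-o(1))\log_3\log d\qquad\text{as }d\to\infty.$$

*Proof.* See Appendix A.5. □

No accuracy assumption is needed. When the fixed value $\kappa b$ satisfies (4), Theorems 3.1 and 5.1 show that the optimal expected number of steps in this model is $(1+o(1))\log_3\log d$.

## 6 Conclusions and Future Directions

Hiding the footpoints removes the additive term from the Exponential-Wrapped utility bound. It preserves exact privacy and costs only a doubly logarithmic number of steps.

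The result has three limitations. First, the privacy guarantee requires a valid value of $\kappa$, whereas that of [EW] does not. Second, the constants are conservative, sampling is in exact real arithmetic, and we report no experiments. Third, Theorem 5.1 uses inexact retractions. Whether a bounded number of steps suffices for the exact exponential map remains open.

## References

[EW] Anonymous. Exponential-wrapped mechanisms for differential privacy on Hadamard manifolds. Manuscript.

J. Awan and J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. *NeurIPS*, 2022.

B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.

X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.

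P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 23, 1987.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

Y. Jiang, X. Chang, Y. Liu, L. Ding, L. Kong, and B. Jiang. Gaussian differential privacy on Riemannian manifolds. *NeurIPS*, 2023.

Y. Jiang, X. Chang, L. Ding, L. Kong, and B. Jiang. Exponential-wrapped mechanisms: Differential privacy on Hadamard manifolds made practical. *ICLR*, 2026a.

Y. Jiang, X. Chang, and Q. Hu. Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762, 2026b.

H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30, 1977.

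Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.

O. Mangoubi and N. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. *NeurIPS*, 2022.

M. Reimherr, K. Bharath, and C. Soto. Differential privacy over Riemannian manifolds. *NeurIPS*, 2021.

## A Appendix: Proofs

### A.1 Geometric Lemmas

*Proof of Lemma 2.1.* Let $O$ be parallel transport along $t\mapsto\mathrm{Exp}_x(tv)$. In a parallel frame, Jacobi fields satisfy

$$J(t)=J(0)+tJ'(0)-\int_0^t(t-s)\mathcal R(s)J(s)\,ds,$$

where the symmetric operator $\mathcal R(s)$ has norm at most $\kappa^2\|v\|^2\le1$. The horizontal and vertical derivatives in direction $\xi$ equal $J(1)$ for the initial data $(\xi,0)$ and $(0,\xi)$, respectively.

In both cases $\max\|J\|\le\|\xi\|+\frac12\max\|J\|$ on $[0,1]$, so $\max\|J\|\le2\|\xi\|$. Substituting back gives $\|J(1)-\xi\|\le\kappa^2\|v\|^2\|\xi\|$. □

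**Lemma A.1 (Change of footpoint).** *Let $R$ be κ-regular and $\kappa\varrho\le1/4$. Let $y=\mathrm{Exp}_x(a)$, and let $P$ be parallel transport along this geodesic. On $\{v:\|v\|+2\|a\|\le\varrho\}$ there is a smooth injective map $H$ into $T_y\mathcal M$ such that $R_y(H(v))=R_x(v)$ and:*

1. $\|H(v)\|\le\|v\|+\frac54\|a\|$ *and* $\|H(v)-P(v-a)\|\le3\kappa^2\varrho^2\|a\|$;
2. $|\det DH(v)|\ge e^{-3d\kappa^2\varrho^2}$;
3. $\operatorname{dist}\big(R_x(v),R_y(P(v-a))\big)\le4\kappa^2\varrho^2\|a\|$.

*Proof.* Put $\eta=\kappa^2\varrho^2\le1/16$. Along $\gamma(s)=\mathrm{Exp}_x(sa)$, solve

$$\frac{Dw}{ds}=-(D_vR)^{-1}D_hR\,\dot\gamma,\qquad w(0)=v .$$

This equation keeps $R_{\gamma(s)}(w(s))$ constant. While $\|w\|\le\varrho$,

$$\Big\|\frac{Dw}{ds}+\dot\gamma\Big\|\le\frac{2\eta}{1-\eta}\|a\|\le3\eta\|a\|\le\tfrac14\|a\| .$$

The solution therefore stays in this ball up to $s=1$. The map $H(v)=w(1)$ satisfies part 1, and it is smooth and injective because it is a flow map.

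By the chain rule, $DH$ is one vertical derivative followed by the inverse of another. Hence $|\det DH|\ge((1-\eta)/(1+\eta))^d\ge e^{-3d\eta}$. Part 3 follows from part 1, since $R_y$ is $(1+\eta)$-Lipschitz on the ball of radius $\varrho$. □

### A.2 Proof of Theorem 3.1

**Scales.** Since $\ell_1=6b\log(1/\theta)/(1-4\theta)$, condition (4) gives $\kappa\ell_1\le\theta/16$. Put $q_j=256\kappa^2\ell_j^2/\theta$, so that $q_1\le\theta$. From $A_{j+1}/A_j\in[1,2]$ and $t_j/t_{j+1}\le2/\theta$, we obtain

$$\frac{\sigma_{j+1}}{\sigma_j}\le\frac{\ell_{j+1}}{\ell_j}\le q_j,\qquad q_{j+1}\le q_j^3,\qquad q_j\le\bar q_j:=\theta^{3^{j-1}} .\tag{5}$$

Also $A_j\le6\log(1/\bar q_j)$ and $\bar q_j\le1/100$. Therefore

$$720A_jd\kappa^2\ell_j^2\le18\theta d\,\bar q_j\log(1/\bar q_j)\le9\theta d\sqrt{\bar q_j}.$$

So (3) holds as soon as $\bar q_j\le(\varepsilon_0/(9d))^2$, which proves the bound on $k$.

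**Cost and error.** Level $j$ is invoked $n_j=\prod_{i<j}(1-\tau_i)^{-1}\le1+2\theta^2/d$ times on average. Each invocation makes one tapered step and, on average, $\tau_j/(1-\tau_j)$ jumps at its own level. Level $j$ thus contributes $n_{j+1}$ evaluations on average, which proves part 3.

Since $7\tau_jA_j\le2\theta$, the vectors drawn at level $j$ have expected total length at most

$$n_{j+1}(m\sigma_j+7\tau_j\ell_j)\le(1+2\theta^2)(1+2\theta)m\sigma_j .$$

Every vector drawn has $\kappa\|V\|\le\theta$, so it moves the point by at most $(1+\theta^2)\|V\|$. Summing with (5) bounds the expected error by

$$\frac{(1+\theta^2)(1+2\theta^2)(1+2\theta)}{(1-\theta)(1-4\theta)}\,b\le(1+8\theta)b .$$

This proves part 2.

**Tail estimates.** Fix a level $j$. We drop the index from $A,\sigma,\ell,t,\tau$, and take $c,z,\bar h$ from Definition 3.1. Put $\beta=\theta_j/10$.

In both cases, $h(Av)\le e^{-(A-1)d}h(v)$ for $\|v\|\ge m$. Also $h(v)\omega_dm^d\le1$ for $\|v\|=m$. It follows that $\int_{\|v\|>\ell}h_\sigma$ and $c\,\omega_d\ell^d$ are both at most $(Ae^{1-A})^d$. Since $14Ae^{1-A}\le229\theta_j^5\le\theta_j^3/20$, we get

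$$1-z\le\beta,\qquad c\,\omega_d(14\ell)^d\le\frac{\theta_j^3}{20d}=\frac{\beta\tau}2 .\tag{6}$$

**Privacy.** Let $K_j$ and $B_j$ be the kernels of the tapered step and of the uniform jump. Let $Q_j$ be the kernel of $\mathrm{Wrap}(j,\cdot)$, so that $Q_{k+1}$ is the identity and

$$Q_j=K_jQ_{j+1}G_j,\qquad G_j=(1-\tau_j)I+\tau_jB_jQ_{j+1}G_j .\tag{7}$$

Here $G_j$ is the kernel of the loop in line 3. Define

$$T_j=\theta\varepsilon_0+\sum_{i=j}^k(1+\theta_i)t_i .$$

Then $T_j\le\theta\varepsilon_0+(1+\theta)(1-3\theta)\varepsilon_0\le\varepsilon_0\le1$.

We show by downward induction on $j\le k$ that $Q_j$ is $(\Delta_j,T_j)$-private. Dividing a minimizing geodesic into $\lceil\varepsilon\rceil$ equal pieces then shows that $Q_1$ is $(\Delta,\varepsilon)$-private, which is part 1.

Suppose the claim fails at level $j$. Then there are $\chi$, $x$ and $x'=\mathrm{Exp}_x(a)$, with $\|a\|\le\Delta_j\le\ell$, such that

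$$p:=Q_j\chi(x)>g_{T_j}(p'),\qquad p':=Q_j\chi(x').$$

By symmetry of $F$, the violation persists if we exchange $x,x'$ and replace $\chi$ by $1-\chi$. We may thus assume $p+p'\le1$, which forces

$$F^{-1}(p')+T_j\le T_j/2\le1/2 .\tag{8}$$

On $(-\infty,1/2]$, both choices of $F$ satisfy

$$F\le\tfrac34,\qquad F'/F\ge\tfrac13,\qquad F'(y_2)\ge\tfrac12F'(y_1)\quad\text{for }y_1\le y_2.\tag{9}$$

Put $\psi=Q_{j+1}G_j\chi$, so that $p=K_j\psi(x)$ and $p'=K_j\psi(x')$. Define

$$w=c\int_{\|v\|\le2\ell}\psi(R_x(v))\,dv,\qquad u=\int\bar h(v-a)\psi(R_x(v))\,dv,\qquad \bar u=g_{T_{j+1}}(p').$$

*Step 1: the jumps give $w\le\beta p'$.* Let $\operatorname{dist}(x,y)\le4\ell$. Lemma A.1 with $\varrho=10\ell$ maps the ball of radius $2\ell$ in $T_x\mathcal M$ injectively into the ball of radius $7\ell$ in $T_y\mathcal M$, with Jacobian at least $2^{-d}$. By (6),

$$w\le c\,\omega_d(14\ell)^dB_j\psi(y)\le\tfrac12\beta\tau B_j\psi(y).$$

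By (7), $G_j\chi\ge\tau B_j\psi$. Hence $p'\ge\tau\,\mathbb E B_j\psi(Y)$, where $Y\sim K_jQ_{j+1}(x',\cdot)$.

With probability at least $1-\sum_i\tau_i\ge1/2$, no jump occurs while generating $Y$. In that event,

$$\operatorname{dist}(x,Y)\le\ell+(1+\theta^2)\sum_{i\ge j}\ell_i\le4\ell .$$

Combining these inequalities gives $w\le\beta p'$.

*Step 2: changing the footpoint gives $u\le\bar u$.* On the support of $\bar h(v-a)$ we have $\|v\|\le2\ell$. So Lemma A.1 applies to $x,x'$ with $\varrho=4\ell$.

If $j<k$, then $R_x(v)$ and $R_{x'}(P(v-a))$ are within distance $\Delta_{j+1}$. The induction hypothesis, applied to the test function $G_j\chi$, gives

$$\psi(R_x(v))\le g_{T_{j+1}}\big(\psi(R_{x'}(P(v-a)))\big).$$

Integrating against $\bar h(v-a)$ and using Jensen's inequality gives $u\le\bar u$.

If $j=k$, we use the exact map $H$. Put $\zeta_1=96Ad\kappa^2\ell^2$ and $\zeta_2=48d\kappa^2\ell^2$. For $\|v-a\|\le\ell$, we have

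$$\|H(v)-P(v-a)\|\le48\kappa^2\ell^2\sigma\le\ell .$$

On the ball of radius $2\ell$, the function $\log h_\sigma$ is $2A\sqrt d/\sigma$-Lipschitz. Hence $h_\sigma(v-a)\le e^{\zeta_1}h_\sigma(H(v))$, and so

$$(h_\sigma(v-a)-c)_+\le e^{\zeta_1}(h_\sigma(H(v))-c)_++(e^{\zeta_1}-1)c .$$

Multiply by $\psi(R_x(v))=\psi(R_{x'}(H(v)))$, integrate over $\|v-a\|\le\ell$, and change variables in the first term. Using Step 1 and $\beta\le z$, we find

$$u\le e^{\zeta_1+\zeta_2}p'+(e^{\zeta_1}-1)w/z\le e^{2\zeta_1+\zeta_2}p' .$$

By (3), $2\zeta_1+\zeta_2\le\theta\varepsilon_0/3=T_{k+1}/3$. By (8) and (9), $e^{T_{k+1}/3}p'\le\bar u$. Thus $u\le\bar u$ in this case too.

*Step 3: the Euclidean inequality.* Apply (2) to $\phi(v)=\psi(R_x(v))\mathbf 1\{\|v\|\le\ell\}$, and put $w_1=c\int\phi\le w$. We have $h_\sigma\le z\bar h+c$ everywhere, with equality on the ball of radius $\ell$. Therefore

$$zp+w_1\le g_t(zu+w_1)\le g_t(u'),\qquad u':=z\bar u+w_1 .\tag{10}$$

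Here $u'\le z+c\,\omega_d\ell^d\le1$. If $p'=0$, then $u'=0$ and (10) gives $p=0$, a contradiction. Assume from now on that $p'>0$.

Let $\Gamma(s)=g_t(s)-s$, which is non-negative and concave on $[0,1]$. Step 1 and (6) give $|u'-\bar u|\le\beta\bar u$, while (8) and (9) give $\bar u\le3/4$. By concavity,

$$\Gamma(u')\le\max\Big\{\frac{u'}{\bar u},\frac{1-u'}{1-\bar u}\Big\}\Gamma(\bar u)\le(1+3\beta)\Gamma(\bar u).$$

Since $(1+3\beta)/(1-\beta)\le1+5\beta=1+\theta_j/2$, inequality (10) yields

$$p\le\bar u+\Gamma(u')/z\le g_t(\bar u)+\tfrac12\theta_j\Gamma(\bar u).$$

Now $\Gamma(\bar u)$ is the integral of $F'$ over an interval of length $t$. The difference $g_{(1+\theta_j)t}(\bar u)-g_t(\bar u)$ is its integral over the next interval, of length $\theta_jt$. By (8), both intervals lie in $(-\infty,1/2]$. The last inequality in (9) therefore gives

$$p\le g_{(1+\theta_j)t}(\bar u)=g_{T_j}(p').$$

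This contradiction completes the induction. □

### A.3 Proof of Theorem 4.1

With $\Delta=2r/n$, the sample condition is exactly (4). It remains to check that the local curvature bound suffices.

The displacement estimates need no curvature bound, since $\operatorname{dist}(x,\mathrm{Exp}_xv)=\|v\|$ everywhere. For a pair $x,x'$, the privacy argument at level $j$ uses Lemma 2.1 only along geodesics within $15\ell_j$ of $x$. It invokes level $j+1$ only for pairs within $3\ell_j$ of $x$.

The initial pairs lie in the convex ball $B_r(m_0)$. So the whole induction uses curvature only within distance

$$15\ell_1+3\sum_j\ell_j\le20\ell_1<1/\kappa$$

of that ball. □

### A.4 Proof of Theorem 4.2

Let all records equal a point $X$ drawn uniformly from the sphere of radius $r$ about $m_0$. The output $\hat x$ is within $r/2$ of $X$ with probability at least $1/2$.

Two points of this sphere at distance at most $r$ subtend an angle $\alpha$ with

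$$\sin(\alpha/2)\le\frac{\sinh(\kappa r/2)}{\sinh(\kappa r)}=\frac1{2\cosh(\kappa r/2)} .$$

A spherical cap of angle $\alpha\le\pi/2$ has normalized measure at most $\sin^{d-1}\alpha$. Hence any fixed ball of radius $r/2$ contains $X$ with probability at most $\cosh(\kappa r/2)^{-(d-1)}$. Fano's inequality now bounds the mutual information:

$$I(X;\hat x)\ge\frac{d-1}2\log\cosh(\kappa r/2)-\log2\ge\frac{d(\kappa r-5)}8 .\tag{11}$$

For part 1, condition on the earlier releases. Release $i$ is then equivalent to $V+\sigma_iZ_i$, where $V=\mathrm{Log}_{p_i}X-\mathrm{Log}_{p_i}m_0$ has norm at most $r$.

The Laplace law maximizes entropy for a given mean norm, and the Gaussian law does so for a given mean squared norm. In either case, the release carries conditional information at most

$$d\log\big(1+r/(m\sigma_i)\big)\le d\log\big(1+n\varepsilon/(2m)\big).$$

Sum over the rounds and compare with (11).

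For part 2, group privacy gives $I(X;\hat x)\le n\varepsilon$, and (11) applies again. □

### A.5 Proof of Theorem 5.1

Rescale so that $\kappa=1$. Below, $C$ denotes constants depending only on $\varepsilon$ and $b$, and $d$ is large.

Fix $\rho\in[d^{-1/4},1)$ and put $\lambda=\rho/\sqrt d$. Define $R_x(v)=x+\Psi(v)$, where

$$\Psi(v)_i=v_i-\lambda\,\eta(\|v\|)\sin(v_i/\lambda),\qquad \eta(s)=\frac{s^2}{4(1+s^2)} .$$

Then $D_hR=I$ and $\|D\Psi-I\|\le\eta(\|v\|)+\|v\|\eta'(\|v\|)\le\|v\|^2$. So $R$ is 1-regular.

Let $Y$ be the output from the origin. The output from $x$ is then distributed as $x+Y$. Consider the statistic

$$\Xi=\frac1d\sum_{i=1}^d\cos(Y_i/\lambda).$$

*Step 1: privacy makes $\Xi$ small.* Let $\nu$ be the law of $Y$ modulo $2\pi\lambda\mathbb Z^d$, and let $\nu_0$ be the uniform law on this torus. We claim that

$$\mathrm{KL}(\nu\|\nu_0)\le C(1+d\rho^2).\tag{12}$$

Consider first GDP. The law $\nu_0$ is an average of translates of $\nu$ by vectors of norm at most $\pi\rho$. Group privacy and convexity bound the divergence by $\frac12\varepsilon^2(1+\pi\rho/\Delta)^2$. Since $\varepsilon/\Delta=\sqrt d/b$, this gives (12).

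For pure DP, we may convolve $\nu$ with a smooth positive approximate identity, because relative entropy is lower semicontinuous. The resulting periodic density $q$ satisfies

$$\log q(y)\le\log q(y')+\varepsilon+(d/b)\|y-y'\| .$$

The function $G(y)=\inf_{y'}\{\log q(y')+(d/b)\|y-y'\|\}$ is $(d/b)$-Lipschitz and satisfies $G\le\log q\le G+\varepsilon$. In particular, $\mathbb E_{\nu_0}G\le0$.

The law $\nu_0$ is the image of a standard Gaussian under a $\sqrt{2\pi}\lambda$-Lipschitz map. Gaussian concentration therefore gives

$$\mathrm{KL}(\nu\|\nu_0)\le\log\mathbb E_{\nu_0}q^2\le2\varepsilon+\log\mathbb E_{\nu_0}e^{2G}\le2\varepsilon+4\pi d\rho^2/b^2 .$$

This proves (12).

Hoeffding's lemma gives $\mathbb E_{\nu_0}e^{s|\Xi|}\le2e^{s^2/(2d)}$. The variational inequality for relative entropy then yields

$$\mathbb E|\Xi|\le\sqrt{2(\mathrm{KL}(\nu\|\nu_0)+\log2)/d}\le C\rho .\tag{13}$$

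*Step 2: each step preserves part of $\Xi$.* Given the lengths, the increments are independent and symmetric. Hence

$$\mathbb E[\Xi\mid L_1,\dots,L_N]=\prod_{j\le N}\varphi(L_j),\qquad \varphi(L)=\mathbb E\cos(\xi-\eta(L)\sin\xi),$$

where $\xi$ is $L/\rho$ times one coordinate of a uniform point on the sphere of radius $\sqrt d$.

That coordinate is within $O(1/d)$ of a standard normal in total variation (Diaconis & Freedman, 1987). Put $s=e^{-L^2/(2\rho^2)}$ and $\eta=\eta(L)\le1/4$. The Jacobi–Anger expansion in Bessel functions gives, uniformly in $L$,

$$\varphi(L)=\sum_{l\in\mathbb Z}J_l(\eta)s^{(1-l)^2}+O(1/d)\ge\frac\eta3+\frac s2-O(1/d).$$

The inequality uses $J_1(\eta)\ge\eta/3$, $J_0(\eta)\ge0.98$ and $\sum_{l\ne0}|J_l(\eta)|\le2(e^{\eta/2}-1)\le0.27$.

Write $\bar L=\min\{1,L\}$, so that $\eta(L)\ge\bar L^2/8$. Recall that $\rho\ge d^{-1/4}$. For large $d$, we obtain $\varphi(L)\ge1/30$ if $L\le\rho$, and $\varphi(L)\ge\bar L^2/30$ if $L>\rho$. With (13), this gives

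$$\mathbb E\,W(\rho)\le C,\qquad W(\rho):=\rho^{-1}30^{-N}\prod_{j:\,L_j>\rho}\bar L_j^2 .\tag{14}$$

The law of the lengths does not depend on the retraction. So (14) holds under one and the same law for every $\rho\in[d^{-1/4},1)$.

*Step 3: a short walk misses some scale.* Let $M$ be the largest integer with $5M3^M\le\frac14\log d$, so that $M=(1-o(1))\log_3\log d$. Put $\rho_i=\exp(-5M3^i)$ for $0\le i\le M$.

Suppose that $N\le M$. Sort the lengths in decreasing order and set $\bar L_{N+1}=0$. Let $i\le N$ be the least non-negative index with $\bar L_{i+1}\le\rho_i$. Then $\bar L_j>\rho_{j-1}$ for $j\le i$, and so

$$\prod_{j:\,L_j>\rho_i}\bar L_j^2\ge\prod_{j=1}^i\rho_{j-1}^2=e^{5M}\rho_i .$$

Thus $N\le M$ implies $\sum_{i=0}^MW(\rho_i)\ge(e^5/30)^M\ge4^M$. By (14) and Markov's inequality,

$$\Pr(N\le M)\le C(M+1)4^{-M}\longrightarrow0 .$$

Therefore $\mathbb EN\ge(1-o(1))M$, as claimed. □
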